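\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Thm}[thm]{Theorem}
\newtheorem{Prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}

\title{An elementary convergence proof\\ for spherical implicit neural representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical Implicit Neural Representations (SINRs) were introduced by Li, Dong and Zhang to encode physical fields on the sphere. Their convergence theorem was derived from the convergence theory of Fourier--Laplace series. We give a self-contained proof of about one page, which replaces that theory by the identity $(x+\mi y)(x-\mi y)=1-z^2$ and one elementary integral. The proof uses no Laplacian, orthogonality, addition theorem or infinite series. It also requires fewer assumptions: one hidden unit per layer is enough, and the uniform statement holds for every continuous target. As a supplement, the same identity shows that at the original width the depth can be fixed at three, but not at two.
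\end{abstract}

\section{Introduction}
Data assimilation for the atmosphere deals with high-dimensional fields on the sphere, and its cost can be reduced by encoding these fields with a neural network. For this purpose Li, Dong and Zhang \cite{LDZ} proposed Spherical Implicit Neural Representations (SINRs), which are multiplicative networks with filters built from spherical harmonics. Write $\mS_{D,L,h}$ for the set of scalar SINRs of degree $D$, with $L$ layers and hidden dimension $h$. The main theorem of their paper \cite[Theorem 4.9]{LDZ} states that, with $h\ge 2D+1$,
\begin{equation}\label{eq:goal}
	\lim_{D,L\to\infty}\ \inf_{F\in\mS_{D,L,h}}\|F-f\|=0
\end{equation}
in the $L^2$ norm for every $f\in L^2(\Sp)$, and in the uniform norm for every $f\in C^\infty(\Sp)$.

The original proof realizes the partial sums of the Fourier--Laplace series of $f$ as SINRs. It then quotes from \cite{AH} that these sums converge in $L^2$, and uniformly when $f$ is smooth. Nearly all of the difficulty lies in this quotation, which comprises both the completeness of the spherical harmonics and a uniform estimate for the partial sums.

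In this work, we prove \eqref{eq:goal} directly from the definitions. In Cartesian coordinates, the filter of the $l$-th layer supplies the powers of $x\pm\mi y$, each multiplied by a polynomial in $z$ of degree exactly $l$. The equation of the sphere turns every monomial into a combination of such terms, so every polynomial is a SINR. An explicit polynomial average of $f$ then serves as the approximant.

\section{Related works and contributions}
\paragraph{Multiplicative networks}
SINRs adapt the Multiplicative Filter Networks of \cite{MFN}, whose outputs are finite combinations of sinusoids when the filters are sinusoidal. Analogous expansions for other bases, spherical harmonics included, are given in \cite{PNF}. These expansions describe the outputs, and do not by themselves establish density. We take two choices of weights from \cite{LDZ}: one adds the filters (their Proposition 4.6), and the other multiplies them (their Appendix A). Both are verified below where they are used.

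\paragraph{Completeness of spherical harmonics}
The quotation in \cite{LDZ} could be replaced by any classical proof of completeness. A common one decomposes polynomials into harmonic ones, computes the dimensions of the harmonic spaces, and checks that the explicit functions $Y_\ell^m$ are bases of these spaces; see \cite{DX}. A second one expands a positive zonal kernel in Legendre polynomials and applies the addition theorem; see \cite{AH,FG}. A third one separates variables \cite[Chapter VII]{CH}, combining the $L^2$ completeness of the trigonometric system with that of the associated Legendre functions of each fixed order. The history of uniform convergence is surveyed in \cite{Kalf}.

The third approach is the closest to ours, and the idea of fixing the order and looking at polynomial degrees comes from it. We apply this idea to monomials, where it gives an exact finite identity on the whole sphere. No weighted density theorem or special treatment of the poles is then needed. The identity is elementary, and we claim no priority for it. Table \ref{tab:routes} lists what each approach uses.

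\begin{table}[ht]
	\centering
	\small
	\caption{Ingredients needed in addition to Weierstrass approximation.}
	\label{tab:routes}
	\renewcommand{\arraystretch}{1.2}
	\begin{tabular}{l|p{8.4cm}}
		\hline
		approach & ingredients\\
		\hline
		Fourier--Laplace series \cite{LDZ} & one of the next three rows, and uniform convergence of the partial sums\\
		harmonic polynomials \cite{DX} & harmonic decomposition, dimension count, harmonicity and independence of the $Y_\ell^m$\\
		zonal kernels \cite{AH,FG} & Legendre expansion, addition theorem for the $Y_\ell^m$\\
		separation of variables \cite{CH} & trigonometric and weighted completeness, product theorem, a further argument for the uniform norm\\
		this work & $\deg q_{m,l}=l$ in \eqref{eq:cartesian}, and $x^2+y^2=1-z^2$\\
		\hline
	\end{tabular}
\end{table}

\paragraph{Polynomial approximation}
To leave no approximation theorem unproved, we include the few lines that give the Weierstrass theorem on the sphere. This step is classical. It uses the de la Vall\'ee Poussin means \cite{BL,YCX}, whose kernel also appears in \cite{AH,FG}, and the quadratic majorant from the proof of Korovkin's theorem \cite{Korovkin}.

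\medskip
This paper contributes the following.
\begin{itemize}
	\item \textbf{A Simpler Proof:} We prove \eqref{eq:goal} without the theory of spherical harmonics. Beyond calculus, the only fact we quote is that $C(\Sp)$ is dense in $L^2(\Sp)$ \cite[Theorem 3.14]{Rudin}, and the uniform statement does not need it.
	\item \textbf{Weaker Assumptions:} The same proof replaces $h\ge2D+1$ by $h\ge1$, and smoothness by continuity.
	\item \textbf{The Minimal Depth:} For $h\ge 2D+1$, the limit in $D$ alone suffices if and only if $L\ge3$.
\end{itemize}

Section \ref{sec:SINR} recalls the definitions, and Section \ref{sec:convergence} contains the entire proof of \eqref{eq:goal}. Section \ref{sec:depth} is the supplement on fixed depth, and Section \ref{sec:conclusion} closes with two questions.

\section{Spherical implicit neural representations}\label{sec:SINR}
\subsection{Spherical filters}
For a point $\bm p=(x,y,z)$ of the unit sphere $\Sp$ with polar angle $\theta$ and azimuth $\varphi$, put $w=x+\mi y$. Then
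\begin{equation}\label{eq:sphere}
	z=\cos\theta,\qquad w=\me^{\mi\varphi}\sin\theta,\qquad w\bar w=1-z^2.
\end{equation}
Up to non-zero real constants, the real spherical harmonics are defined by $Y_\ell^m=P_\ell^m(z)\cos m\varphi$ for $0\le m\le\ell$ and $Y_\ell^{-m}=P_\ell^m(z)\sin m\varphi$ for $1\le m\le\ell$, where
\[
	P_\ell^m(z)=(1-z^2)^{m/2}\frac{\md^{\ell+m}}{\md z^{\ell+m}}(z^2-1)^\ell
\]
is the associated Legendre function. We drop the constants, since the matrix $\bm\Xi$ below absorbs them. With $\ell=m+l$, the definition reads
\begin{equation}\label{eq:cartesian}
	Y_{m+l}^{m}=q_{m,l}(z)\operatorname{Re}w^m\quad(m\ge0),\qquad
	Y_{m+l}^{-m}=q_{m,l}(z)\operatorname{Im}w^m\quad(m\ge1),
\end{equation}
where $q_{m,l}$ is the $(2m+l)$-th derivative of $(z^2-1)^{m+l}$. In particular, $q_{m,l}$ has degree exactly $2(m+l)-(2m+l)=l$.

\begin{Def}[spherical filters \cite{LDZ}]
	A spherical filter of degree $D$, shift $l$ and hidden dimension $h$ is a mapping
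	\[
		\bm g_l=\bm\Xi^{(l)}\left(Y^m_{|m|+l}\right)_{m=-D}^{D}:\Sp\to\mR^h,\qquad\bm\Xi^{(l)}\in\mR^{h\times(2D+1)}.
	\]
	Thus each coordinate of $\bm g_l$ is an arbitrary real combination of the $Y^m_{|m|+l}$ with $|m|\le D$.
\end{Def}

\subsection{Network structure}
\begin{Def}[SINRs \cite{LDZ}]
	Let $\bm g_0,\dots,\bm g_L$ be spherical filters of degree $D$ and hidden dimension $h$, with shifts $0,\dots,L$. A SINR with $L$ layers is a function $F$ of the form
	\begin{equation}\label{eq:SINR}
		\begin{aligned}
			\bm\gamma^{(0)} & =\bm g_0,\\
			\bm\gamma^{(l)} & =\left(\bm W^{(l)}\bm\gamma^{(l-1)}+\bm b^{(l)}\right)\odot\bm g_l,\quad l=1,\dots,L,\\
			F & =\sum_{l=0}^L\left(\tilde{\bm W}^{(l)}\bm\gamma^{(l)}+\tilde{\bm b}^{(l)}\right),
		\end{aligned}
	\end{equation}
	where $\odot$ is the coordinatewise product, and the weights and biases are arbitrary real arrays of matching sizes. The set of all scalar-valued $F$ of this form is denoted by $\mS_{D,L,h}$.
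\end{Def}

\section{Convergence of SINRs}\label{sec:convergence}
By a polynomial on $\Sp$ we mean the restriction of a polynomial in $x,y,z$. We first represent polynomials exactly.

\begin{Prop}[representability of polynomials]\label{prop:poly}
	Every real polynomial $P$ on $\Sp$ of degree at most $n=\min(D,L)$ belongs to $\mS_{D,L,h}$, for every $h\ge1$.
\end{Prop}
\begin{proof}
	Let $U$ be the complex span of the $Y^m_{|m|+l}$ with $|m|\le D$ and $0\le l\le L$. For each $0\le m\le D$, the polynomials $q_{m,0},\dots,q_{m,L}$ have degrees $0,\dots,L$. Hence, by \eqref{eq:cartesian}, $U$ contains $r(z)w^m$ and $r(z)\bar w^m$ for every polynomial $r$ of degree at most $L$.

	Now $P$ is a combination of monomials $w^a\bar w^bz^k$ with $a+b+k\le n$. If $a\ge b$, then
	\begin{equation}\label{eq:monomial}
		w^a\bar w^bz^k=(1-z^2)^bz^k\,w^{a-b}
	\end{equation}
	lies in $U$, because $2b+k\le L$ and $a-b\le D$. The case $a<b$ follows by conjugation. So $P\in U$, and taking real parts gives $P=g_0+\dots+g_L$, where $g_l$ is a real combination of the $Y^m_{|m|+l}$ with $|m|\le D$.

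	Take $g_l$ as the first coordinate of $\bm g_l$, and set $\bm W^{(l)}=\bm0$, $\bm b^{(l)}=\bm1$, $\tilde{\bm W}^{(l)}=(1,0,\dots,0)$ and $\tilde{\bm b}^{(l)}=0$. Then $\bm\gamma^{(l)}=\bm g_l$ in \eqref{eq:SINR}, and $F=P$.
\end{proof}

Next we write down the approximant. Let $\sigma$ be the surface measure, normalized to total mass one.

\begin{Lem}[polynomial approximation]\label{lem:average}
	For $f\in C(\Sp)$, the function
	\[
		f_n(\bm p)=(n+1)\int_{\Sp}\left(\frac{1+\bm p\cdot\bm p'}{2}\right)^nf(\bm p')\,\md\sigma(\bm p')
	\]
	is a polynomial of degree at most $n$, and $f_n\to f$ uniformly as $n\to\infty$.
\end{Lem}
\begin{proof}
	Expanding the power proves the first claim. Put $t=(1+\bm p\cdot\bm p')/2=1-|\bm p-\bm p'|^2/4$. In spherical coordinates with pole $\bm p$ we have $t=(1+\cos\theta)/2$ and $\md\sigma=\sin\theta\,\md\theta\,\md\varphi/(4\pi)$, so $t$ is uniformly distributed on $[0,1]$. In particular, the weight $(n+1)t^n$ has integral one.

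	Given $\varepsilon>0$, uniform continuity provides $\delta>0$ such that $|f(\bm p')-f(\bm p)|\le\varepsilon$ whenever $1-t\le\delta$. With $K=2\max|f|/\delta$, we get $|f(\bm p')-f(\bm p)|\le\varepsilon+K(1-t)$ for all $\bm p,\bm p'$. Therefore
	\[
		|f_n(\bm p)-f(\bm p)|\le\int_0^1(n+1)t^n\bigl(\varepsilon+K(1-t)\bigr)\,\md t=\varepsilon+\frac{K}{n+2}
	\]
	for every $\bm p$, which is below $2\varepsilon$ for large $n$.
\end{proof}

\begin{Thm}[convergence of SINRs]\label{thm:main}
	Let $h\ge1$ be arbitrary, possibly depending on $D$ and $L$. For every $f\in C(\Sp)$,
	\[
		\lim_{D,L\to\infty}\ \inf_{F\in\mS_{D,L,h}}\|F-f\|_{C(\Sp)}=0,
	\]
	and for every $f\in L^2(\Sp)$,
	\[
		\lim_{D,L\to\infty}\ \inf_{F\in\mS_{D,L,h}}\|F-f\|_{L^2(\Sp)}=0.
	\]
\end{Thm}
\begin{proof}
	Let $n=\min(D,L)$. For continuous $f$, take $F=f_n$, which lies in $\mS_{D,L,h}$ by Proposition \ref{prop:poly} and tends to $f$ uniformly by Lemma \ref{lem:average}. For $f\in L^2(\Sp)$ and $\varepsilon>0$, choose a continuous $u$ with $\|u-f\|_{L^2(\sigma)}\le\varepsilon$ and take $F=u_n$. Then $\|F-f\|_{L^2(\sigma)}\le\|u_n-u\|_{C(\Sp)}+\varepsilon\le2\varepsilon$ for large $n$.
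\end{proof}

\begin{Rem}
	The case $h\ge2D+1$ contains both assertions of \cite[Theorem 4.9]{LDZ}. Targets with values in $\mR^c$ are covered once $h\ge c$, by giving each output its own hidden coordinate. The degree is the only property of $q_{m,l}$ that has been used. The theorem thus remains true for any filters of the form \eqref{eq:cartesian} with $\deg q_{m,l}=l$, such as the non-orthogonal choice $q_{m,l}(z)=z^l$.
\end{Rem}

\section{Convergence at fixed depth}\label{sec:depth}
The proof of Theorem \ref{thm:main} is complete, and this section records a further consequence of \eqref{eq:monomial}. So far, high powers of $z$ have come from deep layers. Since $z^2=1-w\bar w$, they can also come from multiplying the filters of shallow layers.

Let $\mA_l$ be the complex span of all $Y^m_{|m|+l}$ with $m\in\mathbb{Z}$. Equivalently, $\mA_l$ is spanned by the $q_{m,l}(z)w^m$ and $q_{m,l}(z)\bar w^m$ with $m\ge0$. A product of such spaces denotes the span of the products of their elements. As the $(2m+l)$-th derivative of an even polynomial, $q_{m,l}$ has the parity of $l$.

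\begin{Lem}[products of filters]\label{lem:products}
	Every polynomial on $\Sp$ belongs to $\mA_0+\mA_0\mA_1+\mA_0\mA_1\mA_2\mA_3$.
\end{Lem}
\begin{proof}
	Let $\mB$ be the algebra of complex polynomials in $w$ and $\bar w$, which contains $z^2$. Any polynomial $r(z)$ can be written as $r(0)+zr_1(z^2)+z^2r_2(z^2)$. By \eqref{eq:monomial} and its conjugate, every polynomial on $\Sp$ therefore lies in $\mA_0+z\mB+z^2\mB$. Since $q_{m,0}$ and $q_{m,1}$ are non-zero multiples of $1$ and $z$, we have $\mA_0\mA_1=z\mB$.

	It remains to treat $z^2\mB$. Differentiation gives
	\[
		q_{0,2}=4(3z^2-1),\quad q_{0,3}=24z(5z^2-3),\quad q_{1,2}=72(5z^2-1),\quad q_{1,3}=960z(7z^2-3).
	\]
	The products $q_{0,2}\cdot q_{0,3}$ and $q_{1,2}w\cdot q_{1,3}\bar w$ show that $\mA_2\mA_3$ contains $zu(z^2)$ and $zv(z^2)$, where
	\[
		u(s)=(3s-1)(5s-3),\qquad v(s)=(1-s)(5s-1)(7s-3).
	\]
	These have no common root, so $\alpha u+\beta v=1$ for some polynomials $\alpha,\beta$. For every $B\in\mB$,
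	\[
		z^2B=zB\alpha(z^2)\cdot zu(z^2)+zB\beta(z^2)\cdot zv(z^2)\in(\mA_0\mA_1)(\mA_2\mA_3).\qedhere
	\]
\end{proof}

\begin{Thm}[minimal depth]\label{thm:depth}
	If $L\ge3$ is fixed and $h\ge2D+1$, both conclusions of Theorem \ref{thm:main} hold with the limit taken in $D$ alone. If $L\le2$, both fail for $f=35z^4-30z^2+3$, whatever $h$ is.
\end{Thm}
\begin{proof}
	Suppose $L\ge3$. By Lemma \ref{lem:products} and taking real parts, a real polynomial is a real combination of finitely many products
	\[
		Y^{m_0}_{|m_0|}Y^{m_1}_{|m_1|+1}\cdots Y^{m_k}_{|m_k|+k},\qquad k\in\{0,1,3\}.
	\]
	Let $D$ be so large that all $|m_j|\le D$ and there are at most $2D+1$ products. With $\bm W^{(l)}=\bm I$ and all biases zero, we have $\bm\gamma^{(k)}=\bm g_0\odot\dots\odot\bm g_k$. Assign one hidden coordinate to each product, place its factors in that coordinate of $\bm g_0,\dots,\bm g_k$, and place its coefficient in that entry of $\tilde{\bm W}^{(k)}$. With all other output weights zero, $F$ is the given polynomial. Every real polynomial thus lies in $\mS_{D,L,h}$ for all large $D$. Lemma \ref{lem:average} and the density of $C(\Sp)$ in $L^2(\Sp)$ give both conclusions.

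	Suppose $L\le2$. Expanding \eqref{eq:SINR} shows that every SINR $F$ lies in
	\[
		\mA_0+\mA_2+\left(\mA_1+\mA_0\mA_1+\mA_1\mA_2+\mA_0\mA_1\mA_2\right).
	\]
	The functions in the parentheses are odd in $z$, hence orthogonal to $f$. The generators of $\mA_0$ and $\mA_2$ with $m\ne0$ are orthogonal to $f$ by integration in $\varphi$. Those with $m=0$ are combinations of $1$ and $z^2$, and
	\[
		\int_{\Sp}f\,\md\sigma=7-10+3=0,\qquad\int_{\Sp}z^2f\,\md\sigma=5-6+1=0.
	\]
	So $F$ is orthogonal to $f$, and $\|F-f\|_{C(\Sp)}\ge\|F-f\|_{L^2(\sigma)}\ge\|f\|_{L^2(\sigma)}>0$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
We have derived the convergence theorem for SINRs from a degree count, the equation of the sphere and one integral. The argument covers continuous targets and networks of width one, and it shows that orthogonality of the filters plays no role in the guarantee. When the width grows with the degree, the smallest sufficient depth is $L=3$.

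Like the original theorem, these results concern the existence of good weights, and say nothing about training or about modulation by a latent vector of fixed size. Two questions are left for future work: whether the degree $D$ can be kept fixed while the depth and width grow, and how the best error depends on $D$, $L$ and $h$ jointly.

\end{document}
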